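# Checkerboard analysis of non-staggered Stokes flow on stretched grids: the stabilization zone and a parameter-robust solver

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cell-centered non-staggered scheme for Stokes flow with no-slip walls is analyzed on tensor-product grids of arbitrary aspect ratio. The domain is rectilinear, in any dimension $d\ge2$, with its walls on the once-coarsened grid. Neighboring mesh widths have a bounded ratio. The pressure stabilization coefficient may take any nonnegative value in each coarse cell and each direction. We prove that the pressure Schur complement is spectrally equivalent to a direct sum of $2^d$ explicit resistor networks, one for each checkerboard pattern. The constants depend only on $d$, the bound on neighboring ratios, and a shape number of the domain that equals one for every box. This determines the stability constant, up to such factors, for every choice of the coefficient. For symmetric Rhie–Chow interpolation with neighboring ratios at most $\kappa<2$, it yields a closed formula on wall-layer grids in a cube. It also yields a randomized solver of nearly linear cost whose iteration count is independent of the mesh size, the aspect ratios, the time step and the stabilization, which may vanish.

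## 1. Introduction

Multigrid methods and their theory [1–3] aim at solvers whose speed depends neither on the mesh nor on the parameters of the scheme. A basic test is the Stokes problem

$$\begin{cases}\sigma\vec u-\Delta\vec u+\nabla p=\vec f&\text{in }\Omega,\\ \nabla\cdot\vec u=0&\text{in }\Omega,\\ \vec u=0&\text{on }\partial\Omega,\end{cases}\tag{1}$$

where $\Omega\subset\mathbb R^d$. Steady flow has $\sigma=0$, and an implicit time step has $\sigma>0$.

On a non-staggered grid, central differences do not see checkerboard pressures. The usual remedies are an added term $-ch^2\Delta_hp$ in the continuity equation [1,4] and Rhie–Chow interpolation [5]. Zhu and Zhang [6] asked for the zone of $c$ in which the scheme can be solved efficiently. By local Fourier analysis (LFA) they obtained a smoothing factor for two-color distributive relaxation, which tends to one as $c\to0$. Their grid is uniform and unbounded. Flow computations use walls, strongly stretched cells and coefficients that vary from cell to cell, and there Fourier modes are not available.

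Several parts of this problem have been studied. Brandt and Ta'asan [7] proposed correcting each checkerboard component separately and supported the idea by mode analysis and experiments. Johnson and Pitkäranta [8] expanded the $Q_1$–$P_0$ pressure in local checkerboards on macroelements. Stabilized non-staggered schemes are analyzed on regular meshes in [9], and the Rhie–Chow box method is analyzed in [10] under assumptions that are tested numerically. On anisotropic meshes, particular finite element stabilizations are known to suffice [11,12]. Block preconditioners [13] are effective once the scheme is stable. The Cahouet–Chabard correction [14,15] handles the time step, and its recent geometric versions [16,17] handle narrow domains. To our knowledge, no earlier result describes the pressure operator from both sides on stretched grids with a general stabilization. It has therefore not been known which coefficients give stability, or how to solve the system robustly when they do not.

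In this paper we give that description. The checkerboards, an idea we take from [7,8], replace the Fourier harmonics. Theorem 4 shows that the amplitude of each checkerboard behaves like the pressure of its own porous medium, with a permeability read off from the grid. The form of these operators, and the use of local boxes in the proof, are related to [14–17]. Under the grid assumptions of Section 2.1, three consequences follow.

- For steady flow in a fixed domain, with coefficients at most the squared coarse widths, uniform stability holds exactly when it holds for checkerboards cut off to sets of coarse cells (Theorem 5).
- For steady flow in the unit cube, take tangential width $h$ and a wall layer that starts at width $\eta_0\le h$ and grows with ratio $r<2$ until it reaches $h$. The stability constant $\beta$ of symmetric Rhie–Chow interpolation then satisfies (Theorem 7)
$$\beta^2\simeq(r-1)+(\eta_0/h)^2+h^2 .$$
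- A system on $N$ cells can be solved to accuracy $\varepsilon$ in $O(N\log^3N\log(2/\varepsilon))$ operations with high probability, however small $\beta$ is (Theorem 8).

## 2. Discretizing Stokes flow and checkerboard modes

*2.1 Discrete Stokes flow*

Each coordinate axis is divided into intervals whose widths satisfy

$$\kappa^{-1}\le h_{k+1}/h_k\le\kappa .\tag{2}$$

Widths on different axes are unrelated. Intervals $2n-1$ and $2n$ form a *coarse interval*. Products of intervals are *cells*, and products of coarse intervals are *coarse cells*. The width of a coarse cell $K$ in direction $j$ is $H_j=H_j(K)$.

On each axis, mark some end points of coarse intervals, with consecutive marks at least $\ell$ apart. The marks cut space into *skeleton boxes*. The domain $\Omega$ is the interior of a finite union of closed skeleton boxes, and it is connected. All unknowns are attached to its $N$ cells and are regarded as piecewise constant functions. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$.

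A *row* in direction $i$ is a maximal string of cells of $\Omega$ parallel to $e_i$. Number its cells $1,\dots,2m$, and let $\Sigma$ be its cross-section. Put $h_0=h_{2m+1}=0$, $v_0=v_{2m+1}=0$ and $h_{k+1/2}=(h_k+h_{k+1})/2$. Define

$$(A_iv,v)=\sum_{\rm rows}|\Sigma|\sum_{k=0}^{2m}\frac{(v_{k+1}-v_k)^2}{h_{k+1/2}},\qquad (C_ip,p)=\sum_{\rm rows}|\Sigma|\sum_{k=1}^{2m-1}\delta_{k+1/2}\frac{(p_{k+1}-p_k)^2}{h_{k+1/2}},\tag{3}$$

$$(G_ip)_k=\frac{\bar p_{k+1/2}-\bar p_{k-1/2}}{h_k},\qquad \bar p_{k+1/2}=\frac{h_kp_k+h_{k+1}p_{k+1}}{h_k+h_{k+1}}.\tag{4}$$

With $G=(G_1,\dots,G_d)$, the operator $-G^*$ is the finite volume divergence with linearly interpolated face velocities and zero flux through the walls. Thus the gradient is adjoint to the divergence, as in [9].

The stabilization is given by arbitrary numbers $\delta_i(K)\ge0$, one for each direction and each coarse cell. The face coefficient $\delta_{k+1/2}$ is the smaller of the values of $\delta_i$ on its two sides. Put $A=\sigma I+\sum_iA_i$, acting on each velocity component, and $C=\sum_iC_i$. The discrete Stokes operator and its pressure Schur complement are

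$$L=\begin{pmatrix}A&G\\G^*&-C\end{pmatrix},\qquad S=G^*A^{-1}G+C.\tag{5}$$

On a uniform grid with $\sigma=0$ and $\delta_i=ch^2$, the interior stencils are those of [6], up to the sign of the continuity equation.

The *shape number* of the domain is

$$\Lambda=\max\{1,\ \ell^{-2}/\lambda_{\min}(A)\}.\tag{6}$$

If every cell lies on a row of length at most $W$, the one-dimensional Friedrichs inequality gives $\lambda_{\min}(A)\ge W^{-2}$. Hence $\Lambda\le(\operatorname{diam}\Omega/\ell)^2$. For a box, however long or flat, we take $\ell$ to be the shortest side and obtain $\Lambda=1$.

Unless stated otherwise, $X\lesssim Y$ means that $X$ is at most $Y$ times a constant depending only on $d,\kappa,\Lambda$. We write $X\simeq Y$ when this holds in both directions. For self-adjoint operators, these symbols refer to the quadratic forms.

*2.2 Elements of the checkerboard analysis*

Let $z_j(x_j)=(-1)^k/h_k$ on the $k$-th interval of axis $j$. For $\alpha\subseteq\{1,\dots,d\}$, let $z_\alpha=\prod_{j\in\alpha}z_j$. On a uniform grid, $z_\alpha$ is a multiple of the Fourier mode with frequency $\pi$ in the directions of $\alpha$ and frequency $0$ in the others.

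Each $z_j$ has mean zero on every coarse interval, so the $z_\alpha$ are orthogonal on every coarse cell. Each pressure therefore has a unique expansion

$$p=\sum_\alpha z_\alpha q_\alpha,\qquad \|p\|^2=\sum_\alpha\|q_\alpha\|_\alpha^2,\tag{7}$$

where $q_\alpha$ is constant on coarse cells and

$$\|q\|_\alpha^2=\sum_Km_\alpha(K)q_K^2,\qquad m_\alpha(K)=\int_Kz_\alpha^2 .$$

For a coarse face $F$ normal to $e_i$, let $[q]_F$ be the jump of $q$ in direction $e_i$, with $q=0$ outside $\Omega$. Let $\min_F$ denote the minimum over the coarse cells of $\Omega$ adjacent to $F$. The set $\mathcal F_{\alpha,i}$ contains all interior coarse faces normal to $e_i$. When $i\in\alpha$, it also contains the wall faces normal to $e_i$. Define

$$\tau_\alpha=\sigma+\ell^{-2}+\sum_{j\in\alpha}H_j^{-2},\qquad w_\alpha(F)=\min\nolimits_F\frac{m_\alpha}{\tau_\alpha H_i^2},\qquad \mathcal E_{\alpha,i}(\phi)=\sum_{F\in\mathcal F_{\alpha,i}}w_\alpha(F)[\phi]_F^2,\tag{8}$$

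$$\mathcal C_\alpha(q)=\sum_{i\in\alpha}\sum_K\frac{\delta_im_\alpha}{H_i^2}q_K^2+\sum_{i\notin\alpha}\sum_{F\in\mathcal F_{\alpha,i}}\Big(\min\nolimits_F\frac{\delta_im_\alpha}{H_i^2}\Big)[q]_F^2 .\tag{9}$$

The *network energy* of the pattern $\alpha$ is

$$\mathcal B_\alpha(q)=\sum_{i=1}^d\min_{\phi_i}\Big\{\|q-\phi_i\|_\alpha^2+\mathcal E_{\alpha,i}(\phi_i)\Big\}+\mathcal C_\alpha(q),\tag{10}$$

where each $\phi_i$ is constant on coarse cells. Before minimization, (10) is the energy of a resistor network with $d+1$ nodes per coarse cell. The number $1/\tau_\alpha$ acts as a permeability.

For a face $F$ normal to $e_i$ and a set $\gamma\not\ni i$, put $\theta_\gamma(F)=\int_Fz_\gamma^2$. By (2), the quantities $H_j$, $m_\alpha$ and $\tau_\alpha$ are comparable on adjacent coarse cells, and

$$w_\gamma(F)\simeq\frac{\theta_\gamma(F)}{\tau_\gamma H_i},\qquad w_{\gamma\cup\{i\}}(F)\simeq\frac{\theta_\gamma(F)}{\tau_{\gamma\cup\{i\}}H_i^3}.\tag{11}$$

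## 3. Network representation of the pressure Schur complement

Fix a direction $i$. Expanding in the other directions only, write a scalar grid function as $v=\sum_{\gamma\not\ni i}z_\gamma v^\gamma$. Here $v^\gamma$ is constant across each row of coarse cells in direction $i$.

At a coarse face $F$ normal to $e_i$, let $h_\mp$ and $v_\mp$ be the widths and values of the two adjacent cells. Both are zero for a cell outside $\Omega$. Put

$$[v]_F=v_+-v_-,\qquad \hat v_F=\frac{h_+v_-+h_-v_+}{h_-+h_+}.$$

In particular, $\hat v_F=0$ on a wall.

**Proposition 1** For $p$ as in (7),

$$(G_ip,v)=\sum_{\gamma\not\ni i}\sum_{F\perp e_i}\theta_\gamma(F)\Big(\hat v^\gamma_F\,[q_\gamma]_F+\frac{[v^\gamma]_F}{h_-+h_+}\,[q_{\gamma\cup\{i\}}]_F\Big),\tag{12}$$

and $(Cp,p)\simeq\sum_\alpha\mathcal C_\alpha(q_\alpha)$.

Proof. The functions $z_\gamma$ with $i\notin\gamma$ are orthogonal on the cross-section of a coarse row. The coefficients of $G_i$ and $C_i$ are constant across that cross-section. So it suffices to treat a single row with $p=s+z_it$, where $s$ and $t$ stand for $q_\gamma$ and $q_{\gamma\cup\{i\}}$.

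At the middle face of the coarse interval $n$, formula (4) gives $\bar p=s_n$. At the coarse face between $n$ and $n+1$, it gives
$$\bar p=\frac{h_-s_n+h_+s_{n+1}-[t]}{h_-+h_+},$$
and this includes the walls. For the adjacent cells that lie in $\Omega$, it follows that
$$h_-(G_ip)_-=\frac{h_+[s]-[t]}{h_-+h_+},\qquad h_+(G_ip)_+=\frac{h_-[s]+[t]}{h_-+h_+}.$$
Each cell touches exactly one coarse face normal to $e_i$. Multiplying by $v_\mp$ and summing gives (12).

For $C_i$, use
$$p_{2n}-p_{2n-1}=t_n\big(h_{2n-1}^{-1}+h_{2n}^{-1}\big),\qquad p_{2n+1}-p_{2n}=[s]-\frac{t_n}{h_{2n}}-\frac{t_{n+1}}{h_{2n+1}}.$$
The first differences contribute terms comparable to $\delta_it_n^2/H_i^3$. The coefficient at a coarse face is at most the coefficient in either adjacent coarse cell. Hence the $t$-terms in the second differences can be dropped at the cost of a constant factor in each direction. This gives (9). □

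On stretched cells, face averages of an $H^1$ field need not have bounded discrete energy. We use instead a pair of commuting maps, of the kind employed for splines in [18].

**Proposition 2** Let $I$ be a union of consecutive coarse intervals, with end points $X_0<\dots<X_m$ and lengths $l_n=X_n-X_{n-1}$. There are linear maps $\pi_0$ and $\pi_1$ on $L^2(I)$ with the following properties.

(i) $\pi_0f$ is constant on coarse intervals, and $\pi_0f=f$ whenever $f$ is.

(ii) $\pi_1f$ is a vector of values at the $X_n$, vanishing for $n=0,m$. For $U\in H^1_0(I)$,
$$(\pi_1U)_n-(\pi_1U)_{n-1}=l_n(\pi_0U')_n .$$

(iii) $\|\pi_0f\|^2+\sum_nl_n(\pi_1f)_n^2\lesssim\|f\|^2$.

(iv) For $U\in H_0^1(I)$, extend $\pi_0U$ by zero and put $l_0=l_1$. Then $\sum_{n=0}^m[\pi_0U]_{X_n}^2/l_n\lesssim\|U'\|^2$.

Proof. For $0<n<m$, put
$$(\pi_1f)_n=\int_0^1(6\xi-2)f(X_{n-1}+l_n\xi)\,d\xi,\qquad g_n(f)=\int_0^1(3\xi^2-2\xi)f(X_{n-1}+l_n\xi)\,d\xi .$$
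Put $g_0=g_m=0$. With $\bar f_n$ the mean of $f$ on interval $n$, define
$$(\pi_0f)_n=\bar f_n-g_n(f)+(l_{n-1}/l_n)\,g_{n-1}(f).$$
The functional $g_n$ vanishes on constants, which gives (i). Integration by parts gives $(\pi_1U)_n=U(X_n)-l_ng_n(U')$, and hence (ii). Statement (iii) follows from Cauchy–Schwarz and (2).

For (iv), each jump of the means $\bar U_n$, including the two end jumps, is bounded by $\int|U'|$ over the adjacent intervals. Likewise $|g_n(U)|\lesssim\int_{X_{n-1}}^{X_n}|U'|$. Square, divide by $l_n$, and apply Cauchy–Schwarz. □

Fix $p$. For a union $U$ of cells, let

$$Q(U)=\sup\Big\{\frac{(Gp,\vec v)^2}{(A\vec v,\vec v)}:\ \vec v\ne0,\ \vec v=0\text{ outside }U\Big\}.$$

Thus $Q(\Omega)=(G^*A^{-1}Gp,p)$. If each cell belongs to at most $M$ of the sets $U_\nu$, then

$$\sum_\nu Q(U_\nu)\le2M\,Q(\Omega).\tag{13}$$

To see this, choose $\vec v_\nu$ supported in $U_\nu$ with $(Gp,\vec v_\nu)=(A\vec v_\nu,\vec v_\nu)=Q(U_\nu)$, and test with $\sum_\nu\vec v_\nu$. At most $2M$ summands enter any one difference in (3).

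Now fix $\alpha$ and write $q=q_\alpha$. A *slice* $Y$ is a product of coarse intervals, one for each $j\in\alpha$. The length $\rho=\tau_\alpha^{-1/2}\le\ell$ depends only on the slice.

Given $C_0\ge1$, call a box $R=Y\times\prod_{j\notin\alpha}I_j\subset\overline\Omega$ *admissible* if each $I_j$ satisfies the following conditions:

- it is a union of coarse intervals, with $|I_j|\ge\rho/C_0$;
- either it is a single coarse interval, or $|I_j|\le C_0\rho$.

Put $\operatorname{Var}(R)=\min_a\sum_{K\subset R}m_\alpha(K)(q_K-a)^2$.

**Proposition 3** Let $R$ be admissible. The following hold with constants depending only on $d,\kappa,C_0$.

(i) $\operatorname{Var}(R)\lesssim Q(R)$.

(ii) Suppose that $R$ is one coarse cell thick in direction $i$, and let $\Gamma$ be one of its sides normal to $e_i$. Suppose either that the layer $R'$ of coarse cells across $\Gamma$ is an admissible box, or that $\Gamma$ is a wall, $i\in\alpha$ and $R'=\emptyset$. Then
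$$\sum_{F\subset\Gamma}w_\alpha(F)[q]_F^2\lesssim Q(R\cup R').$$

Proof. We use the inverse inequality $(A_jv,v)\lesssim\|H_j^{-1}v\|^2$, which is immediate from (3).

(i) Let $\mathcal J$ be the set of $j\notin\alpha$ for which $I_j$ has more than one coarse interval. We may assume that $\mathcal J\neq\emptyset$. Write $R=R_0\times R_1$ with $R_1=\prod_{j\in\mathcal J}I_j$, and put $\Xi=\int_{R_0}z_\alpha^2$. On $R$, the function $q$ depends only on the variables of $R_1$. Let $f$ be $q$ minus its mean over $R_1$, so that $\operatorname{Var}(R)=\Xi\|f\|_{L^2(R_1)}^2$.

All sides of $R_1$ are comparable to $\rho$. By Bogovskii's theorem [19, Theorem III.3.1], or by integration if $|\mathcal J|=1$, there is $\vec U\in H_0^1(R_1)^{\mathcal J}$ with
$$\nabla\cdot\vec U=-f,\qquad \|\nabla\vec U\|+\rho^{-1}\|\vec U\|\lesssim\|f\| .$$
For $i\in\mathcal J$, apply $\pi_1$ to $U_i$ in direction $i$, and $\pi_0$ in the other directions of $\mathcal J$. This produces values $y_i(F)$ on the coarse faces normal to $e_i$, vanishing on the boundary. By Proposition 2(i),(ii), their staggered divergence is exactly $-f$.

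Let $v_i=z_\alpha y_i(F)$ on the cells of $R$ adjacent to $F$. Let $\vec v$ vanish outside $R$, and let its remaining components be zero. Then $\hat v_F^\alpha=y_i(F)$ and $[v^\alpha]_F=0$ for the component $v_i$. So (12) and summation by parts give
$$(Gp,\vec v)=\Xi\|f\|^2=\operatorname{Var}(R).$$
Proposition 2(ii)–(iv), applied one variable at a time, gives
$$\sum_{j\in\mathcal J}(A_j\vec v,\vec v)+\rho^{-2}\|\vec v\|^2\lesssim\Xi\|f\|^2 .$$
For $j\notin\mathcal J$ we have $H_j\gtrsim\rho$ on $R$, so the inverse inequality bounds $(A_j\vec v,\vec v)$ by a constant times $\rho^{-2}\|\vec v\|^2$. Also $\sigma\le\rho^{-2}$. Hence $(A\vec v,\vec v)\lesssim\operatorname{Var}(R)$, which proves (i).

(ii) Here $H_i\gtrsim\rho$. Put $\gamma=\alpha\setminus\{i\}$, $\theta_F=\theta_\gamma(F)$ and $\Theta_\Gamma=\sum_{F\subset\Gamma}\theta_F$. For $j\notin\alpha\cup\{i\}$, define $\psi_j$ on each coarse interval of $I_j$ as the distance from its midpoint to $\partial I_j$, divided by $|I_j|$. Then $0\le\psi_j\le1$, and its mean is at least $1/4$. Extended by zero, it has one-dimensional energy $\lesssim|I_j|^{-2}\|\psi_j\|^2$. Let $\psi=\prod_j\psi_j$.

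Take $v_i=z_\gamma\psi\zeta$ on the cells adjacent to $\Gamma$, and zero elsewhere, where $\zeta$ is chosen as follows.

- If $i\notin\alpha$, let $\zeta=1$ on both sides, and put $\zeta_*=1$.
- If $i\in\alpha$, let $\zeta=-h_-$ before $\Gamma$ and $\zeta=h_+$ after it, and put $\zeta_*=H_i$.

In either case exactly one term of (12) survives, and
$$(G_ip,v_i)=\sum_{F\subset\Gamma}\theta_F\psi_F[q]_F,\qquad (Av_i,v_i)\lesssim\tau_\alpha\|v_i\|^2\lesssim\tau_\alpha H_i\zeta_*^2\,\Theta_\Gamma .$$
By (11), $w_\alpha(F)\simeq\theta_F/(\tau_\alpha H_i\zeta_*^2)$.

Let $a$ be the $\theta$-weighted mean of $[q]_F$. Since $\sum\theta_F\psi_F\ge4^{-d}\Theta_\Gamma$,
$$\sum\theta_F[q]_F^2\lesssim\Theta_\Gamma^{-1}\Big(\sum\theta_F\psi_F[q]_F\Big)^2+\sum\theta_F([q]_F-a)^2 .$$
Consequently
$$\sum w_\alpha(F)[q]_F^2\lesssim Q(R\cup R')+\sum w_\alpha(F)([q]_F-a)^2 .$$
As $H_i\gtrsim\rho$, we have $w_\alpha(F)\lesssim m_\alpha$ on both sides of $F$. Also, $a$ is the jump between the $m_\alpha$-weighted means of $q$ on the two sides of $\Gamma$. The last sum is therefore $\lesssim\operatorname{Var}(R)+\operatorname{Var}(R')$, and (i) completes the proof. □

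We can now prove the main result.

**Theorem 4** Under the assumptions of Section 2.1, for all $\sigma\ge0$, all $\delta_i(K)\ge0$ and every pressure $p=\sum_\alpha z_\alpha q_\alpha$,

$$(Sp,p)\simeq\sum_{\alpha\subseteq\{1,\dots,d\}}\mathcal B_\alpha(q_\alpha).\tag{14}$$

The constants depend only on $d$, $\kappa$ and $\Lambda$.

Proof. By Proposition 1, it remains to compare $Q(\Omega)$ with the sum of the minima in (10).

*Upper bound.* Fix $i$ and a scalar grid function $v$. Let $\phi_\alpha$ be the minimizer in (10) for the pattern $\alpha$ and the direction $i$. Split $p=p'+p''$ with $p''=\sum_\alpha z_\alpha\phi_\alpha$.

Summation by parts in (4) and Jensen's inequality give
$$(G_ip',v)^2\le\|p'\|^2(A_iv,v),\qquad\text{where }\ \|p'\|^2=\sum_\alpha\|q_\alpha-\phi_\alpha\|_\alpha^2 .$$
For $p''$, apply Cauchy–Schwarz to (12) with the weights (11). Since $\tau_{\gamma\cup\{i\}}=\tau_\gamma+H_i^{-2}$,
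$$\begin{aligned}(G_ip'',v)^2&\lesssim\sum_\alpha\mathcal E_{\alpha,i}(\phi_\alpha)\cdot\sum_{\gamma\not\ni i}\sum_F\theta_\gamma H_i\Big(\tau_\gamma(\hat v_F^\gamma)^2+(\tau_\gamma+H_i^{-2})[v^\gamma]_F^2\Big)\\&\lesssim\sum_\alpha\mathcal E_{\alpha,i}(\phi_\alpha)\cdot\Big((A_iv,v)+\sum_{\gamma\not\ni i}\int_\Omega\tau_\gamma(z_\gamma v^\gamma)^2\Big).\end{aligned}$$
Let $P_j$ denote averaging over coarse intervals in direction $j$. Then $v-P_jv=\sum_{\gamma\ni j}z_\gamma v^\gamma$ for $j\ne i$. By orthogonality,
$$\sum_{\gamma\not\ni i}\int_\Omega\tau_\gamma(z_\gamma v^\gamma)^2=(\sigma+\ell^{-2})\|v\|^2+\sum_{j\ne i}\|H_j^{-1}(v-P_jv)\|^2\lesssim(Av,v).$$
The last step uses (6) and the Poincaré inequality on two cells. Taking the supremum over $v$ and summing over $i$ proves the upper bound.

*Lower bound.* Fix $\alpha$ and write $q=q_\alpha$. For each slice, divide every skeleton interval on the axes $j\notin\alpha$ into *segments* as follows. Collect coarse intervals from left to right until their total length reaches $\rho$, and then start a new segment. Attach any remainder to the last segment. This is possible because $\rho\le\ell$.

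Adjacent coarse intervals have length ratio at most $\kappa^2$. So every segment has length at least $\rho$, and a segment with several coarse intervals has length at most $(2+\kappa^2)\rho$. A product of the slice with segments is called a *block*. Each block lies in one skeleton box. With $C_0=(2+\kappa^2)^3$, every block in $\Omega$ is admissible.

Let $i\in\alpha$, and choose $\phi_i=q$. Each face of $\mathcal F_{\alpha,i}$ lies in a side of a block. That side is entirely a wall or entirely interior. In the second case the layer across it is admissible, because $\rho$ changes by at most a factor $\kappa^2$ between adjacent slices. Proposition 3(ii) and (13) give $\mathcal E_{\alpha,i}(q)\lesssim Q(\Omega)$.

Let $i\notin\alpha$. Consider a coarse row in direction $i$, with $\theta=\theta_\alpha(F)$ for its faces. Let $I_1,I_2,\dots$ be its segments, and let $\bar q_n$ be the mean of $q$ on $I_n$. Interpolate the $\bar q_n$ linearly between the midpoints of the segments, and continue by constants at the ends. Define $\phi_i$ by evaluating this function at the coarse cell centers.

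On a segment consisting of a single coarse interval, $\phi_i=q$. Every other segment has length comparable to $\rho$, and so do its neighbors. By (11), the contribution of the row to $\|q-\phi_i\|_\alpha^2+\mathcal E_{\alpha,i}(\phi_i)$ is therefore at most a constant times

$$\theta\sum_n\int_{I_n}(q-\bar q_n)^2+\theta\rho^2\sum_n\frac{(\bar q_{n+1}-\bar q_n)^2}{|I_n|+|I_{n+1}|}.\tag{15}$$

Sum (15) over the rows passing through a block. The first terms add up to at most the variance of that block. For the second terms there are two cases.

- If $I_n$ and $I_{n+1}$ are both single coarse intervals, the term is comparable to $w_\alpha(F)[q]_F^2$. Proposition 3(ii) applies to the two blocks.
- Otherwise the union of the two blocks is admissible. The terms add up to at most a constant times its variance.

All these boxes have bounded overlap. Proposition 3 and (13) therefore bound the sum of (15) over all rows by a constant times $Q(\Omega)$. Summing over $i$ and $\alpha$ proves the lower bound. □

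The form $\mathcal B_\alpha$ is definite for $\alpha\ne\emptyset$, because of its wall terms. The form $\mathcal B_\emptyset$ vanishes only on constants. So the kernel of $S$ consists of the constants, even without stabilization.

## 4. Stabilization zone and robust solution of Stokes flow

*4.1 The stabilization zone*

The stability constant $\beta$ of the scheme and the lowest network eigenvalues are

$$\beta^2=\min_{\int p=0}\frac{(Sp,p)}{\|p\|^2},\qquad\lambda_\alpha=\min_q\frac{\mathcal B_\alpha(q)}{\|q\|_\alpha^2}.$$

In the second minimum, $q$ has mean zero when $\alpha=\emptyset$. Let $\Phi$ be the minimum of $(Sp,p)/\|p\|^2$ over the *cut-off checkerboards* $p=z_\alpha1_U$. Here $\alpha\ne\emptyset$, and $U$ is a nonempty union of coarse cells.

**Theorem 5** Under the assumptions of Section 2.1:

(i) $\beta^2\simeq\min_\alpha\lambda_\alpha$.

(ii) Let $\sigma=0$, and allow the constants to depend also on $\operatorname{diam}\Omega/\ell$. Then $\lambda_\emptyset\gtrsim1$. If moreover $\delta_i\le H_i^2$ for all $i$, then
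$$\Phi^2\lesssim\beta^2\le\Phi .$$

Proof. Part (i) follows from (7) and (14).

For (ii), first take $\alpha=\emptyset$, so that $\rho=\ell$. With $C_0=\operatorname{diam}\Omega/\ell$, every skeleton box of $\Omega$ is admissible, and so is every union of two such boxes that share a face. Apply Proposition 3(i) to $p=q$. The boxes are connected through faces and their number is bounded. For $q$ of mean zero, this gives $\|q\|^2\lesssim Q(\Omega)\lesssim\mathcal B_\emptyset(q)$.

For $\alpha\ne\emptyset$ we use the standard proof of Cheeger's inequality [20]. Eliminating nodes of a resistor network leaves a resistor network, so
$$\mathcal B_\alpha(q)=\sum_{\{K,K'\}}c_{KK'}(q_K-q_{K'})^2+\sum_Kc_Kq_K^2$$
with nonnegative coefficients. Taking $\phi_i=0$ in (10) and using $\delta_i\le H_i^2$ gives $\mathcal B_\alpha(q)\lesssim\|q\|_\alpha^2$. In particular $\Phi\lesssim1$.

Since $\mathcal B_\alpha(|q|)\le\mathcal B_\alpha(q)$, we may assume that $q\ge0$. By (14) and Cauchy–Schwarz,
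$$\begin{aligned}\Phi\|q\|_\alpha^2&\lesssim\int_0^\infty\mathcal B_\alpha(1_{\{q^2>t\}})\,dt=\sum c_{KK'}|q_K^2-q_{K'}^2|+\sum c_Kq_K^2\\&\le\mathcal B_\alpha(q)^{1/2}\Big(2\sum_K\mathcal B_\alpha(1_K)q_K^2\Big)^{1/2}\lesssim\mathcal B_\alpha(q)^{1/2}\|q\|_\alpha .\end{aligned}$$
Thus $\lambda_\alpha\gtrsim\Phi^2$. The inequality $\beta^2\le\Phi$ holds because cut-off checkerboards have mean zero. □

For steady flow in a fixed domain, the first sum in (9) shows that $\delta_i\ge cH_i^2$ with $c\le1$ gives $\beta^2\gtrsim c$ on every grid satisfying our assumptions. The next subsection shows that much smaller coefficients can suffice, depending on how the grid is graded.

*4.2 Rhie–Chow interpolation*

Let $D$ be the inverse of the diagonal of $A$, and let $\mathcal I$ denote linear interpolation to interior faces. In the Rhie–Chow scheme considered here, the normal velocity at an interior face is

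$$\mathcal I(u_i+DG_ip)-(\mathcal ID)\frac{p_{k+1}-p_k}{h_{k+1/2}},$$

and it is zero on the walls. This replaces $C$ in (5) by $C_D-G^*DG$, where $C_D$ is given by (3) with face coefficients $\mathcal ID$. We call the scheme *symmetric* because it uses the gradient (4). Let $S_{RC}$ be its Schur complement.

**Proposition 6** Let $\kappa<2$. Then $S_{RC}\simeq S$, where $S$ has the coefficients $\delta_i=(\sigma+\sum_jH_j^{-2})^{-1}$.

Proof. Put $S_0=G^*A^{-1}G$. Diagonal dominance gives $A\le2D^{-1}$, so $S_0\ge\frac12G^*DG$.

Write $p'_{k+1/2}=(p_{k+1}-p_k)/h_{k+1/2}$. By (4),
$$h_k(G_ip)_k=\tfrac12\big(h_{k+1}p'_{k+1/2}+h_{k-1}p'_{k-1/2}\big),$$
where the wall terms are absent. Cauchy–Schwarz and (2) give
$$h_k(G_ip)_k^2\le\tfrac\kappa2\big(h_{k+1}(p'_{k+1/2})^2+h_{k-1}(p'_{k-1/2})^2\big).$$
Multiplying by $D_k$ and summing yields $G^*DG\le\kappa C_D$. With $\epsilon=(2-\kappa)/(2\kappa)$, we obtain
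$$S_0+C_D\ \ge\ S_{RC}\ \ge\ \epsilon S_0-\frac{1+\epsilon}2G^*DG+C_D\ \ge\ \epsilon S_0+\frac{2-\kappa}4C_D .$$
Finally, $D\simeq(\sigma+\sum_jH_j^{-2})^{-1}$, and this quantity is comparable on adjacent coarse cells. Hence $C_D\simeq C$. □

**Theorem 7** Let $\Omega=(0,1)^d$, $\sigma=0$ and $\kappa<2$. Suppose that the cells have width $h$ in the first $d-1$ directions, and width $\eta(y)\le h$ in the last direction at height $y$. Then the symmetric Rhie–Chow scheme satisfies

$$\beta^2\simeq\Theta:=\inf_J\Big(\frac{h^2}{|J|^2}+\frac1{|J|}\int_J\frac{\eta(y)^2}{h^2}\,dy\Big),\tag{16}$$

where $J$ runs over the subintervals of $(0,1)$.

In particular, suppose that $\eta(y)$ is within fixed factors of $\min\{h,\eta_0+(r-1)y\}$, with $0<\eta_0\le h$ and $1\le r\le2$. Then, with constants depending also on those factors,

$$\beta^2\simeq(r-1)+(\eta_0/h)^2+h^2.\tag{17}$$

Proof. Here $\ell=\Lambda=1$. By Proposition 6 we may use $S$ with $\delta_i\simeq\eta^2$. Put $V=\eta^2/h^2\le1$, and note that $\Theta\le2$.

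*Lower bound.* Theorem 5 gives $\lambda_\emptyset\gtrsim1$. If $d\in\alpha$, the first sum in (9) gives $\lambda_\alpha\gtrsim1$.

For the remaining patterns, $\tau_\alpha\simeq h^{-2}$, the weight $m_\alpha$ is a constant multiple of the volume, and $\mathcal C_\alpha(q)\gtrsim\|V^{1/2}q\|_\alpha^2$. In a direction $i\in\alpha$, the wall terms and Friedrichs' inequality give $\mathcal E_{\alpha,i}(\phi)\gtrsim h^2\|\phi\|_\alpha^2$. Hence $\lambda_\alpha\gtrsim h^2$, which settles the case $\Theta<2h^2$.

Otherwise, let $n\ge1$ be the largest integer with $n^2h^2\le\Theta/2$, and put $t=1/n$. Then $h^2/t^2\simeq\Theta$ and $t\ge h$. Divide $(0,1)$ into intervals $J$ of length $t$. By (16), the mean of $V$ on each of them is at least $\Theta/2$.

Let $\phi=\phi_d$ be the minimizer in (10). On a vertical row, for $y,y'\in J$,
$$\phi(y)^2\lesssim\phi(y')^2+t\sum_{F\text{ in }J}[\phi]_F^2/H_d .$$
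Average over $y'$ with the weight $V$, integrate over $y$, and sum over all $J$ and all rows. This gives
$$\Theta\|\phi\|_\alpha^2\lesssim\|V^{1/2}\phi\|_\alpha^2+\mathcal E_{\alpha,d}(\phi).$$
Since $V\le1$ and $\Theta\le2$, we may replace $\phi$ by $q$ in both norms at the cost of $\|q-\phi\|_\alpha^2$. Thus $\Theta\|q\|_\alpha^2\lesssim\mathcal B_\alpha(q)$.

*Upper bound.* Choose $J$ whose value in (16) is at most $2\Theta$. If $|J|\le16h$, then $\Theta\gtrsim1$, while $\beta^2\lesssim1$ by (14).

Otherwise, let $\chi$ be the tent function of height one on the middle half of $J$. Take $\alpha=\{1\}$, and let $q$ and all the $\phi_i$ be the values of $\chi(y)\prod_{j<d}\sin(\pi x_j)$ at the coarse cell centers. Then $q$ is supported in $\{y\in J\}$. Formulas (8)–(10) give
$$\frac{\mathcal B_\alpha(q)}{\|q\|_\alpha^2}\lesssim h^2+\frac{h^2}{|J|^2}+\frac1{|J|}\int_JV\lesssim\Theta .$$
This proves (16).

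For (17), the model profile is increasing, so it suffices to consider $J=(0,t)$. Hence
$$\Theta\simeq\min_{0<t\le1}\Big(\frac{h^2}{t^2}+\min\Big\{1,\frac{\eta_0^2+(r-1)^2t^2}{h^2}\Big\}\Big).$$
The lower bound in (17) follows from $t\le1$ and the arithmetic–geometric mean inequality. For the upper bound, take $t=\min\{1,h/\sqrt{r-1}\}$, with $t=1$ when $r=1$. □

Cells that grow geometrically with ratio $r$ have the profile in (17). For a fixed $r\in(1,2)$, the scheme is therefore uniformly stable at every aspect ratio. It loses uniform stability when $r-1$, $\eta_0/h$ and $h$ all tend to zero. The modes responsible oscillate along the wall and are smooth across the layer. In two dimensions they have frequency near $(\pi,0)$, so they lie outside the harmonic pairs $\{\vec\theta,\vec\theta+(\pi,\pi)\}$, with $\vec\theta$ low, that are followed in [6].

*4.3 A parameter-robust solver*

Let $\mathbf N_\alpha$ be the matrix of the form (10) in the unknowns $(q,\phi_1,\dots,\phi_d)$, before minimization. It has order $(d+1)N/2^d$ and $O(N)$ nonzero entries. Given a pressure residual $g$ of mean zero, the *checkerboard distribution* consists of three steps.

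1. Compute $g_\alpha(K)=\int_Kz_\alpha g$ for all $\alpha$ and $K$.
2. For each $\alpha$, solve $\mathbf N_\alpha(q_\alpha,\phi_1,\dots,\phi_d)=(g_\alpha,0,\dots,0)$, exactly or with a spectrally equivalent matrix.
3. Return $\sum_\alpha z_\alpha q_\alpha$, with its mean removed.

The matrices $\mathbf N_\alpha$, and the matrix of the form $A$, are weighted graph Laplacians, possibly with one grounded vertex removed. We use the following theorem of Kyng and Sachdeva [21]. For a graph Laplacian $\mathbf N$ with $n$ vertices and $m$ edges, one can compute, in expected time $O(m\log^3n)$, a permuted Cholesky-type factorization $\mathbf Z$ with $O(m\log^3n)$ nonzero entries. With probability $1-1/\mathrm{poly}(n)$, it satisfies $\frac12\mathbf N\le\mathbf Z\le\frac32\mathbf N$. These bounds do not depend on the weights.

**Theorem 8** Under the assumptions of Section 2.1, consider the system (5), with pressures of mean zero and a compatible right-hand side. Precondition the velocity block by such a factorization, and the pressure block by the checkerboard distribution with such factorizations in step 2. With high probability, MINRES then reduces the error in the norm

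$$\big((A\vec u,\vec u)+(Sp,p)\big)^{1/2}\tag{18}$$

by a factor $\varepsilon\in(0,1)$ in $O(\log(2/\varepsilon))$ iterations. The expected total cost is $O(N\log^3N\log(2/\varepsilon))$ arithmetic operations. The constants depend only on $d,\kappa,\Lambda$. The same holds for the symmetric Rhie–Chow scheme if $\kappa<2$.

Proof. Eliminating the $\phi_i$ from $\mathbf N_\alpha$ leaves the matrix of $\mathcal B_\alpha$. With exact solves, steps 1–3 therefore invert the operator whose form is $\sum_\alpha\mathcal B_\alpha(q_\alpha)$. For $\alpha=\emptyset$ the right-hand side is compatible, since $g$ has mean zero. By Theorem 4, this operator is equivalent to $S$. Replacing $\mathbf N_\alpha$ by its factorization changes the inverse form by at most a factor two.

The rest is the usual block argument [13]. We have
$$L=T^*\begin{pmatrix}A&0\\0&-S\end{pmatrix}T,\qquad T(\vec u,p)=(\vec u+A^{-1}Gp,\ p).$$
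Since $G^*A^{-1}G\lesssim S$, both $T$ and $T^{-1}$ are bounded in the norm (18). So $L$ is a uniform isomorphism from this norm to its dual. The preconditioned eigenvalues are thus bounded above, and away from zero, in absolute value, which gives the iteration count. Each iteration costs $O(N\log^3N)$ operations.

For the Rhie–Chow scheme, Proposition 6 gives $S_{RC}\simeq S$ and $G^*A^{-1}G\lesssim S_{RC}$, so the same proof applies. □

Any other solver that is spectrally equivalent for these scalar problems, such as a uniformly convergent symmetric multigrid cycle, may replace the factorizations. The bound on the iteration count remains valid.

## 5. Conclusion

On stretched tensor-product grids, the pressure operator of the non-staggered scheme (5) splits, up to constants, into $2^d$ scalar networks. These take the place of the Fourier symbol in the presence of walls and variable coefficients. They determine the stability constant up to constants, give the explicit laws (16) and (17) for symmetric Rhie–Chow interpolation, and provide a nearly linear solver whether or not the scheme is uniformly stable.

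The results require a bounded ratio of neighboring widths, walls on the coarse grid and a gradient adjoint to the divergence. For domains other than boxes, the constants depend on the shape number $\Lambda$. The cost bound counts arithmetic operations and relies on a randomized Laplacian solver. We make no claim about the convergence of a multigrid cycle that uses the two-color smoother of [6].
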